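# Linear Equivariant Networks Band-Limit Themselves: An Airy Law for the Learned Fourier Ranks

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear group convolutional networks (G-CNNs) are biased towards predictors with low-rank Fourier coefficients. We ask how low these ranks are, and at which frequencies they are nonzero. We answer this for the maximum-margin predictor of a two-layer network on $N$ white-noise inputs, which carry equal power at all frequencies. Over an abelian group, the network has no preference for low frequencies. Over $SO(3)$, it uses only frequencies up to $O(N^{3/4}\log N)$, however large the available band. Its ranks are distributed asymptotically as counts of points of the Airy process, and its total Fourier rank grows as $N^{3/2}$, with an explicit constant. Over the symmetric group, it learns low-degree polynomials, up to twisting by the sign character, and we find the limiting law of the degree. These results follow from an exact finite-sample identity for the dual certificate of minimum-norm interpolation, valid for every norm.

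## 1 Introduction

An overparameterized network can fit its training set in many ways, and its architecture helps decide which fit is found. For linear convolutional networks, Gunasekar et al. (2018) identified this bias as sparsity in Fourier space. Lawrence et al. (2022) extended the description to non-abelian groups. There, a Fourier coefficient is a matrix indexed by an irreducible representation (irrep), and the regularizer is a Schatten norm, which favors low rank.

Knowing the regularizer does not tell us which irreps are used, or with what ranks. For an abelian group, counting settles much of the matter: $N$ samples need at most $N$ frequencies. For a non-abelian group, a single rank-one coefficient may have far more than $N$ parameters, and most of the input space may lie in such large irreps. It is not even clear whether the band limit imposed on a network over $SO(3)$ affects what is learned.

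We study these questions for isotropic Gaussian inputs, as used in the synthetic experiments of Lawrence et al. (2022), with labels independent of the inputs. In this model, a preference among frequencies cannot be inherited from the data.

**Our Contributions:** We determine the limiting joint law of the Fourier ranks at depth two. Non-commutativity produces a strong low-frequency bias, whose source is the fluctuation of the largest singular values of a Gaussian matrix. Call $\sum_\rho d_\rho\operatorname{rank}\widehat\beta(\rho)$ the *Fourier rank* of a predictor $\beta$.

**New Technical Ingredients:** The ranks depend on a threshold that must be located to within the spacing of individual singular values, in an ambient dimension that may be arbitrarily large compared with $N$. We compute the law of this threshold exactly, as a tail probability of a sum of independent random variables indexed by the irreps. The same computation compares the ranks with singular value counts of independent Gaussian matrices.

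**Theorem 1 (main result; informal).** *Let $\beta$ be the maximum-margin predictor of a two-layer, full-width linear G-CNN on $N$ white-noise inputs. Let $a_1>a_2>\cdots$ be the GOE Airy point process, and let $\mu=\mathbb E\sum_i(a_i)_+^3$.*

1. *Let $G=SO(3)$, with any band limit much larger than $\ell_*=2(N/\mu)^{3/4}$. The rank at a large frequency $\ell$ is asymptotically distributed as $\#\{i:a_i>(\ell/\ell_*)^{2/3}\}$, independently across frequencies. No frequency beyond $O(\ell_*\log N)$ is used, and the Fourier rank is $(4+o(1))N^{3/2}/\sqrt\mu$.*
2. *Let $G=S_m$ and $m^{k}\ll N^3\ll m^{k+1}$. Then $\beta=f+\operatorname{sgn}\cdot g$, where $f,g$ are polynomials in the entries of the permutation matrix. The degree needed exceeds $k$, stays bounded in probability, and has an explicit limiting law.*

Sections 2–4 cover related work, notation and background. Section 5 states the results and outlines their proofs, and Section 6 discusses their scope. Complete proofs are in Appendix A.

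## 2 Related Work

The regularizers induced by linear convolutional architectures are studied by Gunasekar et al. (2018), Jagadeesan et al. (2022), Lawrence et al. (2022) and Chen and Zhu (2023). These works identify an optimization problem, whereas we describe the spectrum of its solution. Frequency selection has been analyzed when it is driven by the dominant frequencies of a dataset (Pinson et al., 2023), and in nonlinear networks that learn group composition (He et al., 2026; Marchetti et al., 2026).

For real irreps, the rank bound of Pataki (1998) gives a solution whose ranks satisfy $\sum_\rho r_\rho(r_\rho+1)/2\le N$. It does not say which irreps occur, and the resulting bound on the Fourier rank grows with the band limit. Gaussian comparison and message passing methods describe convex estimators asymptotically through a proximal map applied to a Gaussian vector (Thrampoulidis et al., 2015). Erba et al. (2025) use this description for the nuclear norm in a proportional regime. Non-asymptotic work on general norms concerns the prediction risk (Zhou et al., 2023; Kur and Pathak, 2026). To our knowledge, none of these results determines ranks of order one at the spectral edge.

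Our method comes from integral geometry. The closest antecedent is Amelunxen and Bürgisser (2015), who express the rank distribution of a semidefinite program with a Gaussian objective through curvature measures of the semidefinite cone. Our counting variable is an analogue, for convex bodies, of the intrinsic volume variable of McCoy and Tropp (2014), and we follow them in reading its generating function from a Steiner formula. Matching an expected Jacobian with the expansion of a Gaussian tube is the idea behind the kinematic formula of Taylor (2006). Finally, Hsu et al. (2021) studied when every sample becomes a support vector for the Euclidean norm. We use the same phenomenon for the Schatten norm.

## 3 Notation

Let $G$ be a compact group, possibly finite, with Haar probability measure. A *band* $B$ is a finite set of inequivalent unitary irreps, closed under complex conjugation. The dimension of $\rho$ is $d_\rho$, and $\widehat f(\rho)=\int f(g)\rho(g)\,dg$. An irrep is *real* if it can be written with real matrices, in which case we write it so.

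The real functions with Fourier support in $B$ form a Euclidean space $E_B$ of dimension $D=\sum_{\rho\in B}d_\rho^2$, with
$$\langle f,g\rangle=\sum_{\rho\in B}d_\rho\operatorname{tr}\big(\widehat f(\rho)\widehat g(\rho)^\dagger\big).$$
Let $s_{\rho,1}(f)\ge s_{\rho,2}(f)\ge\cdots$ be the singular values of $\widehat f(\rho)$. The Schatten norms
$$\|f\|_1=\sum_\rho d_\rho\sum_i s_{\rho,i}(f),\qquad \|f\|_\infty=\max_\rho s_{\rho,1}(f)$$
are dual to each other. We write $|\cdot|$ for Euclidean norms and $\varphi$ for the standard Gaussian density. *White noise* is a standard Gaussian vector $h\in E_B$. "With high probability" means with probability tending to one. Constants $C$ may change between lines.

## 4 Background on G-CNNs and the Spectral Edge

A two-layer, full-width linear G-CNN computes $\langle x\star w_1,w_2\rangle=\langle x,\beta\rangle$, where $\widehat\beta=\widehat w_2\widehat w_1$. The least value of $|w_1|^2+|w_2|^2$ that realizes $\beta$ is $2\|\beta\|_1$. Its maximum-margin predictor therefore solves
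$$\min_{\beta\in E_B}\|\beta\|_1\quad\text{s.t.}\quad y_i\langle x_i,\beta\rangle\ge1,\quad i=1,\dots,N.\tag{1}$$
Lawrence et al. (2022) show that gradient descent on the exponential loss converges in direction to a solution of (1), under convergence hypotheses and a boundedness assumption on the multipliers. Our theorems concern (1) itself. **Throughout, the $x_i$ are independent white noises, and the labels $y_i\in\{\pm1\}$ are independent of them.**

If all irreps in $B$ are real, the coefficients $\widehat h(\rho)$ of white noise are independent matrices with i.i.d. $\mathcal N(0,1/d_\rho)$ entries. Let $s_1\ge\dots\ge s_d$ be the singular values of such a $d\times d$ matrix, and put $\xi_i=(2d)^{2/3}(s_i-2)$. We use three known facts.

* **(R1)** For fixed $k$ and $d\to\infty$, the vector $(\xi_1,\dots,\xi_k)$ converges in law to the top $k$ points $a_1>\dots>a_k$ of the GOE Airy process (Johnstone, 2001; Soshnikov, 2002). Each $a_i$ has a continuous law, and $a_i\to-\infty$. The point $a_1$ has the Tracy–Widom distribution function $F_1$, with $F_1(0)\approx0.832$.
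* **(R2)** $\sup_d\mathbb E\big(\sum_i(s_i/2)^{2\lfloor d^{2/3}\rfloor}\big)^2<\infty$ (Soshnikov, 2002).
* **(R3)** $\Pr(s_1>2+t)\le C\exp(-dt^{3/2}/C)$ for $0<t\le1$ (Ledoux and Rider, 2010).

## 5 Main Results

### 5.1 An Exact Formula

We first replace the constraints of (1) by equalities. In our applications this does not change the solution, with high probability (Lemma A.3).

Let $X:E_B\to\mathbb R^N$ have rows $y_ix_i$, so that $X$ is a standard Gaussian matrix. Put $e=\mathbf 1/\sqrt N$. For $N\le D$, define
$$\beta^\circ=\arg\min_{X\beta=\mathbf 1}\|\beta\|_1,\qquad \alpha=\arg\min_{\langle\alpha,e\rangle=1}\|X^\top\alpha\|_\infty.\tag{2}$$
Both are almost surely unique. The normalized *certificate* and its *threshold* are
$$w_N=X^\top\alpha/|\alpha|,\qquad\theta_N=\|w_N\|_\infty.$$
We set $\theta_N=0$ if $N>D$. The rank $r_\rho$ of $\widehat{\beta^\circ}(\rho)$ is the number of singular values of $\widehat w_N(\rho)$ equal to $\theta_N$ (Lemma A.1). Write $r=(r_\rho)_\rho$.

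We compare these objects with a single white noise $h$. Let $K$ be the unit ball of $\|\cdot\|_\infty$ and $P_\theta$ the Euclidean projection onto $\theta K$, which clips all singular values at $\theta$. Put $S_\theta=I-P_\theta$. Its Jacobian $M_\theta$ exists almost everywhere and is symmetric, with eigenvalues in $[0,1]$.

Given $h$, let $V_\theta$ be a sum of $D$ independent Bernoulli variables whose means are the eigenvalues of $M_\theta(h)$. Since $K$ is a product, $V_\theta$ is a sum of independent contributions, one for each irrep up to conjugation. Finally, let
$$n_\theta=\big(\#\{i:s_{\rho,i}(h)>\theta\}\big)_\rho,\qquad W_\theta=\langle h,S_\theta h\rangle=\sum_\rho d_\rho\sum_i s_{\rho,i}(h)\,\big(s_{\rho,i}(h)-\theta\big)_+.$$

**Theorem 5.1 (exact law of the threshold).** *For every group, every band and every $N\le D$, the following hold.*

*(a) For all $\theta>0$,*
$$\Pr(\theta_N>\theta)=\Pr(V_\theta\ge N).$$
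*This remains true if $\|\cdot\|_\infty$ is replaced by any norm on $\mathbb R^D$.*

*(b) Let $U$ be a set of rank vectors that is closed under increasing coordinates. For all $\theta_-,\theta_+>0$,*
$$\Pr(n_{\theta_+}\in U)-\Pr(\theta_N>\theta_+)\ \le\ \Pr(r\in U)\ \le\ \Pr(n_{\theta_-}\in U)+\Pr(\theta_N\le\theta_-).$$

*(c) Let $B'\subset B$ be a band with threshold $\theta_N'$, and let $h''$ be an independent white noise on $B\setminus B'$. Then*
$$\Pr(\beta^\circ\in E_{B'})=\Pr(\|h''\|_\infty<\theta'_N).$$

Part (a) also holds for $N>D$, when both sides vanish.

**Corollary 5.2.** *Let $N\to\infty$, with $G$, $B$ and $\theta$ allowed to vary. If $W_\theta/N$ converges in law to $Z\in[0,\infty]$ and $\Pr(Z=1)=0$, then $\Pr(\theta_N>\theta)\to\Pr(Z>1)$.*

### 5.2 Abelian

For $G=\mathbb Z_2^n$, problem (2) is basis pursuit, and $V_\theta$ counts the Fourier coefficients of $h$ larger than $\theta$ in absolute value. By (a), $\theta_N$ has exactly the law of the $N$-th largest of $D$ independent absolute Gaussians. Part (c) then says that a given frequency is used with probability $N/D$. This agrees with the fact that basis pursuit uses exactly $N$ exchangeable coordinates.

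For any abelian group, Carathéodory's theorem gives a solution of (1) supported on at most $N$ conjugate pairs of characters. The law of the problem is invariant under permutations of the non-real pairs. Thus a network over $SO(2)$ spreads its frequencies uniformly over the whole band.

### 5.3 Non-Abelian

All large Gaussian blocks have their spectral edge at $2$, but a block of size $d$ fluctuates about it on the scale $d^{-2/3}$. Small irreps therefore reach further past the edge. A singular value that passes the threshold on this scale contributes about $d^{1/3}$ to $W_\theta$, and Corollary 5.2 says that these contributions add up to $N$. The next two theorems make this precise.

**Theorem 5.3 (polynomial representation growth).** *Suppose that all irreps of $G$ are real, and that $(A+o(1))d^\gamma$ of them have dimension at most $d$, where $A,\gamma>0$. Put $\mu_\gamma=\mathbb E\sum_i(a_i)_+^{3(\gamma+1)/2}$, and define $d_*$ by*
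$$N=\frac{2^{4/3}A\gamma\,\mu_\gamma}{(3\gamma+1)(\gamma+1)}\;d_*^{\,\gamma+1/3}.\tag{3}$$
*Let $N\to\infty$, and let $B$ be any band containing all irreps of dimension at most $b_N$, where $b_N/d_*\to\infty$. With high probability (1) has a unique solution $\beta$, and the following hold.*

1. *Take a fixed number of distinct irreps with $d_\rho\to\infty$ and $d_\rho/d_*\to x_\rho\in[0,\infty)$. The ranks of $\widehat\beta(\rho)$ converge jointly in law to independent variables distributed as $\#\{i:a_i>x_\rho^{2/3}\}$.*
2. *The Fourier rank of $\beta$, divided by $\frac{A\gamma\mu_\gamma}{\gamma+1}d_*^{\gamma+1}$, tends to one in probability. In particular, it has order $N^{(3\gamma+3)/(3\gamma+1)}$.*
3. *With high probability $\widehat\beta(\rho)=0$ for all $\rho$ with $d_\rho>Cd_*\log N$, where $C$ depends only on $G$.*

For $SO(3)$ we have $d_\ell=2\ell+1$, so $A=1/2$, $\gamma=1$ and $d_*=4(N/\mu_1)^{3/4}$. This gives the first part of Theorem 1. A frequency with $1\ll\ell\ll N^{3/4}$ is used with probability tending to $1-F_1(0)\approx0.168$. By part 3, truncating the inputs at a bandwidth of order $N^{3/4}\log N$ leaves the predictor exactly unchanged, with high probability.

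The irreps of $S_m$ are real and indexed by partitions $\lambda$ of $m$. Define the *level* of $\lambda$ as $m-\max(\lambda_1,\lambda_1')$, where $\lambda'$ is the conjugate partition. Let $\deg\beta$ be the highest level in the Fourier support of $\beta$. Then $\deg\beta\le j$ exactly when $\beta=f+\operatorname{sgn}\cdot g$ for polynomials $f,g$ of degree at most $j$ in the entries of the permutation matrix. Let $p(j)$ be the number of partitions of $j$.

**Theorem 5.4 (symmetric groups).** *Fix $k\ge0$. Let $G=S_m$ with the full band, and let $m\to\infty$ with $N^3/m^k\to\infty$ and $N^3/m^{k+1}\to0$. With high probability (1) has a unique solution $\beta$, and the following hold.*

1. *The ranks at the irreps of levels $1,\dots,k$ converge jointly in law to independent copies of $\#\{i:a_i>0\}$.*
2. *For each $j\ge k$,*
$$\Pr(\deg\beta>j)\longrightarrow F_1(0)^{\,2\,(p(k+1)+\dots+p(j))}.$$

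So the predictor lies in a prescribed subspace of polynomial dimension, with probability as close to one as desired, although the inputs are isotropic in dimension $m!$. On the other hand, the case $j=k$ shows that its Fourier rank is much larger than $N^3$.

The proofs proceed as follows.

1. We compute the law of $w_N$ from the Jacobian of a Gauss map.
2. We recognize this law, for all $N$ at once, as the derivative in $\theta$ of the generating function of $V_\theta$. Inserting monotone test functions gives the comparison of ranks.
3. We evaluate $W_\theta$ using (R1)–(R3), and check that (1) and (2) have the same solution.

## 6 Discussion

At depth two, a linear G-CNN over $SO(3)$ or $S_m$ selects its own bandwidth, even when the data have no spectral structure. The bandwidth is set by the sample size and by the growth of the irrep dimensions. Several questions remain open.

* **Depth:** For three or more layers the regularizer is nonconvex. Our argument uses convex duality and does not apply.
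* **Structured data:** If the labels depend on the inputs, the rotation invariance behind Theorem 5.1 is lost. We have not determined how a signal shifts the threshold.
* **Other types of irreps:** Theorem 5.1 covers complex and quaternionic irreps, but we have carried out the asymptotics only for real ones.

## References

Amelunxen, D. and Bürgisser, P. (2015). Intrinsic volumes of symmetric cones and applications in convex programming. *Math. Program.* 149.

Chen, Z. and Zhu, W. (2023). On the implicit bias of linear equivariant steerable networks. arXiv:2303.04198.

DLMF. *NIST Digital Library of Mathematical Functions.*

Drusvyatskiy, D. and Lewis, A. S. (2011). Generic nondegeneracy in convex optimization. *Proc. Amer. Math. Soc.* 139.

Erba, V., Troiani, E., Zdeborová, L. and Krzakala, F. (2025). The nuclear route: sharp asymptotics of ERM in overparameterized quadratic networks. arXiv:2505.17958.

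Gamburd, A. (2006). Poisson–Dirichlet distribution for random Belyi surfaces. *Ann. Probab.* 34.

Gunasekar, S., Lee, J., Soudry, D. and Srebro, N. (2018). Implicit bias of gradient descent on linear convolutional networks. *NeurIPS.*

He, J., Wang, L., Zhang, F., Chen, S. and Yang, Z. (2026). Neural networks provably learn spectral representations for group composition. arXiv:2606.02993.

Hsu, D., Muthukumar, V. and Xu, J. (2021). On the proliferation of support vectors in high dimensions. *AISTATS.*

Jagadeesan, M., Razenshteyn, I. and Gunasekar, S. (2022). Inductive bias of multi-channel linear convolutional networks with bounded weight norm. *COLT.*

Johnstone, I. M. (2001). On the distribution of the largest eigenvalue in principal components analysis. *Ann. Statist.* 29.

Kur, G. and Pathak, R. (2026). Minimum norm interpolation via the local theory of Banach spaces: the role of Gaussianity. arXiv:2607.07694.

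Lawrence, H., Georgiev, K., Dienes, A. and Kiani, B. T. (2022). Implicit bias of linear equivariant networks. *ICML.* arXiv:2110.06084.

Ledoux, M. and Rider, B. (2010). Small deviations for beta ensembles. *Electron. J. Probab.* 15.

Marchetti, G. L., Kunin, D., Myers, A., Acosta, F. and Miolane, N. (2026). Sequential group composition: a window into the mechanics of deep learning. arXiv:2602.03655.

McCoy, M. B. and Tropp, J. A. (2014). From Steiner formulas for cones to concentration of intrinsic volumes. *Discrete Comput. Geom.* 51.

Pataki, G. (1998). On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues. *Math. Oper. Res.* 23.

Pinson, H., Lenaerts, J. and Ginis, V. (2023). Linear CNNs discover the statistical structure of the dataset using only the most dominant frequencies. arXiv:2303.02034.

Schneider, R. (2014). *Convex Bodies: The Brunn–Minkowski Theory*, 2nd ed. Cambridge University Press.

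Soshnikov, A. (2002). A note on universality of the distribution of the largest eigenvalues in certain sample covariance matrices. *J. Stat. Phys.* 108.

Taylor, J. E. (2006). A Gaussian kinematic formula. *Ann. Probab.* 34.

Thrampoulidis, C., Oymak, S. and Hassibi, B. (2015). Regularized linear regression: a precise analysis of the estimation error. *COLT.*

Zhou, L., Dai, Z., Koehler, F. and Srebro, N. (2023). Uniform convergence with square-root Lipschitz loss. arXiv:2306.13188.

## A Proofs

### A.1 Uniqueness and Ranks

**Lemma A.1.** *Let $N\le D$. Almost surely, $\beta^\circ$ and $\alpha$ are unique, $\langle w_N,\beta^\circ\rangle=\theta_N\|\beta^\circ\|_1$, and $r_\rho=\#\{i:s_{\rho,i}(w_N)=\theta_N\}$. The uniqueness of $\alpha$ holds for every norm.*

*Proof.* A linear functional in almost every direction has a unique maximizer on a given compact convex set, because support functions are differentiable almost everywhere.

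Split $X$ into its component $X^\top e$ along $e$ and its independent component $Y$ on $e^\perp$. Up to positive scaling, $\beta^\circ$ maximizes $\langle X^\top e,\cdot\rangle$ over $\{\|\beta\|_1\le1,\ Y\beta=0\}$. So it is unique.

A positive multiple $\bar\alpha$ of $\alpha$ maximizes $\langle e,\cdot\rangle$ over the convex body $Q=\{v:X^\top v\in K\}$. By rotation invariance, we may replace $e$ by a uniform unit vector independent of $X$. Hence $\alpha$ is unique. Moreover, almost every direction lies in the *relative interior* of the normal cone at its maximizer (Drusvyatskiy and Lewis, 2011).

Since $0\in\operatorname{int}K$, the normal cone of $Q$ at $\bar\alpha$ is the image under $X$ of the normal cone $\mathcal C$ of $K$ at $X^\top\bar\alpha$. Linear maps commute with relative interiors of convex sets. So $\mathbf 1=X\beta$ for some $\beta\in\operatorname{ri}\mathcal C$. Every solution of $X\beta'=\mathbf 1$ satisfies
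$$\|\beta'\|_1\ge\langle X^\top\bar\alpha,\beta'\rangle=\langle X^\top\bar\alpha,\beta\rangle=\|\beta\|_1,$$
so $\beta=\beta^\circ$.

Let $L_\rho$ and $R_\rho$ hold the left and right singular vectors of $\widehat w_N(\rho)$ for the singular value $\theta_N$. The cone $\mathcal C$ consists of the real functions with coefficients $L_\rho\Sigma_\rho R_\rho^\dagger$, where $\Sigma_\rho\succeq0$. It contains the element with all $\Sigma_\rho=I$. Therefore all $\Sigma_\rho$ are positive definite on its relative interior. ∎

### A.2 The Law of the Certificate

In this subsection $K$ is the unit ball of an arbitrary norm $f$ on $\mathbb R^D$, used in place of $\|\cdot\|_\infty$. For $c>0$ put $T_{\theta,c}=P_\theta+cS_\theta$.

**Proposition A.2.** *Let $z>0$ and $c=1/z$. For every bounded Borel function $\Psi$,*
$$\sum_{N=1}^Dz^{N-1}\,\mathbb E\Psi(w_N)=c\int_0^\infty\!\!\int_{\mathbb R^D}\Psi(P_\theta h)\,\varphi(T_{\theta,c}h)\,\big\langle T_{\theta,c}h,\,M_\theta(h)P_\theta h\big\rangle\,dh\,\frac{d\theta}\theta.\tag{4}$$

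*Proof.* The integrand vanishes in the interior of $\theta K$, where $M_\theta=0$. Since $P_\theta$ is constant along outer normal rays,
$$M_\theta(h)S_\theta h=S_\theta h.\tag{5}$$
Together with $\langle P_\theta h,S_\theta h\rangle\ge0$, this shows that the inner product in (4) is nonnegative. Both sides thus define positive measures on $\mathbb R^D\setminus\{0\}$. It suffices to treat continuous $\Psi$ with compact support in that set.

Assume first that $\partial K$ is smooth with positive curvature. At a point $w$ with $f(w)=\theta$, we use the following notation for the surface $\theta\,\partial K$:

* $\nu$ is the outer unit normal, $\eta=\langle w,\nu\rangle>0$, and $d\sigma$ is surface measure;
* $\kappa_1,\dots,\kappa_{D-1}$ are the principal curvatures, and $\omega_j$ are the coordinates of $w$ along the principal directions;
* $\kappa_J=\prod_{j\in J}\kappa_j$ and $|\omega_J|^2=\sum_{j\in J}\omega_j^2$ for $J\subset\{1,\dots,D-1\}$.

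Euler's identity gives $|\nabla f(w)|=\theta/\eta$, so $dw=\eta\,d\sigma\,d\theta/\theta$.

*Step 1: the left side.* Fix $N$ and put $k=N-1$. As in Lemma A.1, take $e$ uniform on the sphere. Given $X$, the function $F(v)=f(X^\top v)$ is a smooth norm with positive curvature. Its Gauss map $v\mapsto\nabla F(v)/|\nabla F(v)|$ is a diffeomorphism of the unit sphere, and it sends $\alpha/|\alpha|$ to $e$.

The Hessian $\nabla^2F(v)$ maps $v^\perp$ to itself, and the cosine of the angle between $v$ and $\nabla F$ is $F/|\nabla F|$. The Jacobian of the Gauss map is therefore
$$\mathcal J(v)=\frac{F(v)\det\big(\nabla^2F(v)|_{v^\perp}\big)}{|\nabla F(v)|^N}.$$
Changing variables shows that $\mathbb E\Psi(w_N)$ is the average over unit vectors $v$ of $\mathbb E[\Psi(X^\top v)\mathcal J(v)]$. This expectation does not depend on $v$. Take $v$ to be the first basis vector, let $w$ be the first row of $X$, and let $Y$ consist of the other $k$ rows. Then $w_N$ has density $\varphi q_N$, where
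$$q_N(w)=\mathbb E_Y\,\frac{f(w)\det\big(Y\nabla^2f(w)Y^\top\big)}{\big(f(w)^2+|Y\nabla f(w)|^2\big)^{N/2}}.$$

The Hessian $\nabla^2f(w)$ annihilates $w$, and its quadratic form on $\nu^\perp$ is $|\nabla f|\operatorname{diag}(\kappa)$. Project the rows of $Y$ onto $\nu^\perp$ along $w$. In principal coordinates this gives
$$\widetilde Y=Y_0-g\,\omega^\top/\eta,$$
where $Y_0$ and $g=Y\nu$ are independent and standard Gaussian. The powers of $|\nabla f|$ cancel, and the Cauchy–Binet formula yields
$$q_N(w)=\eta\sum_{|J|=k}\kappa_J\,\mathbb E\frac{(\det\widetilde Y_J)^2}{(\eta^2+|g|^2)^{N/2}}.$$

Thus $q_1=1$. Let $k\ge1$. Given $g$, the mean of the $k\times k$ matrix $\widetilde Y_J$ has rank at most one. Orthogonal transformations on both sides move it to a single entry. Expanding the determinant then gives
$$\mathbb E\big[(\det\widetilde Y_J)^2\mid g\big]=k!+(k-1)!\,|g|^2|\omega_J|^2/\eta^2.$$
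Using the identity $\mathbb E[\chi_k^2\,u(\chi^2_k)]=k\,\mathbb Eu(\chi^2_{k+2})$, we obtain
$$\eta\,q_N(w)=k!\sum_{|J|=k}\kappa_J\Big(\eta^2\,\mathbb E(\eta^2+\chi_k^2)^{-\frac{k+1}2}+|\omega_J|^2\,\mathbb E(\eta^2+\chi_{k+2}^2)^{-\frac{k+1}2}\Big).\tag{6}$$
The coefficient of $z^k$ on the left of (4) is $\iint\Psi\varphi\cdot\eta q_N\,d\sigma\,d\theta/\theta$.

*Step 2: the right side.* Parameterize the exterior of $\theta K$ by $h=w+zs\nu$, with $w\in\theta\,\partial K$ and $s>0$. Then
$$c\,dh=\prod_j(1+zs\kappa_j)\,ds\,d\sigma,\qquad T_{\theta,c}h=w+s\nu,\qquad\varphi(T_{\theta,c}h)=\varphi(w)e^{-s\eta-s^2/2}.$$
The matrix $M_\theta(h)$ has eigenvalue $1$ on $\nu$ and eigenvalue $zs\kappa_j/(1+zs\kappa_j)$ on the $j$-th principal direction. Hence
$$\big\langle T_{\theta,c}h,M_\theta w\big\rangle\prod_j(1+zs\kappa_j)=\sum_J(zs)^{|J|}\kappa_J\big(\eta(\eta+s)+|\omega_J|^2\big).$$
Let $I_k=\int_0^\infty s^ke^{-s\eta-s^2/2}ds$. Integration by parts shows that $\int_0^\infty s^k(\eta+s)e^{-s\eta-s^2/2}ds$ equals $kI_{k-1}$ for $k\ge1$, and equals $1$ for $k=0$.

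So the constant terms in (4) agree. For $k\ge1$, the coefficient of $z^k$ on the right has the same form as in Step 1, with (6) replaced by
$$\sum_{|J|=k}\kappa_J\big(\eta\,kI_{k-1}+|\omega_J|^2I_k\big).\tag{7}$$

*Step 3: the coefficients agree.* Let $\mathsf U$ be Tricomi's confluent hypergeometric function. Writing a negative power as a gamma integral gives
$$\mathbb E(\eta^2+\chi_n^2)^{-b}=\frac{2^{-b}}{\Gamma(b)}\int_0^\infty\frac{t^{b-1}e^{-t\eta^2/2}}{(1+t)^{n/2}}\,dt=2^{-b}\,\mathsf U\big(b,\,b+1-\tfrac n2,\,\tfrac{\eta^2}2\big)$$
by DLMF 13.4.4. With $b=(k+1)/2$, the classical formulas for parabolic cylinder functions (DLMF 12.5.1 and 12.7.14) read
$$I_k=k!\,2^{-b}\,\mathsf U\big(b,\tfrac12,\tfrac{\eta^2}2\big),\qquad kI_{k-1}=k!\,2^{-b}\eta\,\mathsf U\big(b,\tfrac32,\tfrac{\eta^2}2\big).$$
Taking $n=k+2$ and $n=k$ shows that (6) equals (7).

*Step 4: general norms.* Approximate $K$ in Hausdorff distance by symmetric convex bodies with smooth, positively curved boundary (Schneider, 2014, Section 3.4). Since $\alpha$ is almost surely unique for $K$, the certificates converge almost surely. So the left side of (4) converges.

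On the right, the support of $\Psi$ confines $\theta$ to a fixed compact subinterval of $(0,\infty)$. For each $\theta$, the projections are 1-Lipschitz and converge locally uniformly, so the Jacobians $M_\theta$ converge weak-$*$ in $L^\infty$. The integrand is *linear* in $M_\theta$. Its other factors converge pointwise under a common Gaussian bound, hence in $L^1(dh)$. The inner integrals therefore converge and are uniformly bounded. Dominated convergence in $\theta$ finishes the proof. ∎

### A.3 Proofs of Theorem 5.1 and Corollary 5.2

The map $T_{\theta,z}$ is bi-Lipschitz, with inverse $T_{\theta,c}$ for $c=1/z$, and $P_\theta\circ T_{\theta,z}=P_\theta$. Its Jacobian determinant is
$$\det(I-M_\theta+zM_\theta)=\mathbb E[z^{V_\theta}\mid h].$$
Consequently, for any bounded function $u$ with $u\circ T_{\theta,c}=u$ almost everywhere,
$$\mathbb E\big[u(h)z^{V_\theta}\big]=\int u(h)\,\varphi(T_{\theta,c}h)\,dh.\tag{8}$$

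Since $P_\theta h=\theta P_1(h/\theta)$, the projection is locally Lipschitz in $\theta$. By (5), for almost every $(\theta,h)$,
$$\partial_\theta P_\theta h=\frac{P_\theta h-(I-M_\theta)h}\theta=\frac{M_\theta P_\theta h}\theta.$$
As $T_{\theta,c}=cI+(1-c)P_\theta$ and $c-1=(1-z)c$, it follows that
$$\partial_\theta\,\varphi(T_{\theta,c}h)=(1-z)\,\frac c\theta\,\varphi(T_{\theta,c}h)\,\big\langle T_{\theta,c}h,M_\theta P_\theta h\big\rangle.\tag{9}$$
This is $1-z$ times the weight in (4).

Let $\psi:K\to[0,1]$ be a Lipschitz function of the singular values $s_{\rho,i}$. For a general norm, take $\psi=1$. Put $\psi_\theta(h)=\psi(P_\theta h/\theta)$ and $\psi_\theta'=\partial_\theta\psi_\theta$.

The singular values of $P_\theta h/\theta$ are $\min(s_{\rho,i}(h)/\theta,1)$. The map $T_{\theta,c}$ moves only the singular values above $\theta$, and keeps them above $\theta$. So if no singular value of $h$ equals $\theta$, then $\psi_t(T_{\theta,c}h)=\psi_t(h)$ for all $t$ near $\theta$. Hence (8) applies to both $\psi_\theta$ and $\psi'_\theta$.

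Now integrate $\partial_\theta[\psi_\theta(h)\varphi(T_{\theta,c}h)]$ over all $h$ and over $\theta\in[a,b]\subset(0,\infty)$. This derivative has an integrable Gaussian bound. Write
$$\Delta_N=\mathbb E\big[\psi(w_N/\theta_N);\ a<\theta_N\le b\big].$$
Equations (4), (8) and (9) give
$$\mathbb E[\psi_bz^{V_b}]-\mathbb E[\psi_az^{V_a}]=(1-z)\sum_{N=1}^D z^{N-1}\Delta_N+\int_a^b\mathbb E[\psi_\theta'z^{V_\theta}]\,d\theta.$$
Both sides are polynomials in $z$. Summing the coefficients of degree at least $N$, and separately those of degree less than $N$, we get
$$\Delta_N=\mathbb E[\psi_a;V_a\ge N]-\mathbb E[\psi_b;V_b\ge N]+\int_a^b\mathbb E[\psi'_\theta;V_\theta\ge N]\,d\theta,\tag{10}$$
$$\Delta_N=\mathbb E[\psi_b;V_b<N]-\mathbb E[\psi_a;V_a<N]-\int_a^b\mathbb E[\psi'_\theta;V_\theta<N]\,d\theta.\tag{11}$$

*Part (a).* Take $\psi=1$ in (10) and let $b\to\infty$. Since $V_b=0$ when $h$ is interior to $bK$, we have $\Pr(V_b\ge N)\to0$.

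*Part (b).* For $v\in K$ and an integer $j\ge1$, put
$$\psi(v)=\max_{t\in U}\prod_\rho s_{\rho,t_\rho}(v)^j,\qquad s_{\rho,0}:=1.$$
This is nondecreasing in the singular values, so $\psi'_\theta\le0$. Apply (10) to $\psi$ with $a=\theta_-$ and $b\to\infty$. Apply (11) to $1-\psi$ with $b=\theta_+$ and $a\to0$. Since $\theta_N>0$ almost surely, we obtain
$$\mathbb E[\psi(w_N/\theta_N);\theta_N>\theta_-]\le\mathbb E\psi_{\theta_-},\qquad\mathbb E[1-\psi(w_N/\theta_N);\theta_N\le\theta_+]\le1-\mathbb E\psi_{\theta_+}.$$
As $j\to\infty$, $\psi(v)$ tends to the indicator that the multiplicities of the singular value $1$ in $v$ form a vector in $U$. By Lemma A.1, the limits of these inequalities are
$$\Pr(r\in U,\ \theta_N>\theta_-)\le\Pr(n_{\theta_-}\in U),\qquad\Pr(r\notin U,\ \theta_N\le\theta_+)\le\Pr(n_{\theta_+}\notin U).$$
These imply (b).

*Part (c).* If $N>\dim E_{B'}$, both sides vanish. Otherwise let $\alpha'$ be the dual solution for $B'$. The component $h''$ of $X^\top\alpha'/|\alpha'|$ on $B\setminus B'$ is a white noise independent of $\theta'_N$.

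If $\|h''\|_\infty<\theta_N'$, then $\alpha'$ is also optimal for $B$, and Lemma A.1 gives $\beta^\circ\in E_{B'}$. Conversely, suppose $\beta^\circ\in E_{B'}$. By the same lemma, the blocks of $w_N$ outside $B'$ have norm strictly below $\theta_N$. So $\alpha$ is a local, hence global, minimizer of the convex problem for $B'$. Thus $\alpha=\alpha'$ and $\|h''\|_\infty<\theta_N'$. ∎

*Proof of Corollary 5.2.* Take $u=1$ and $c=e^t$ in (8), with $t>0$:
$$\mathbb Ee^{-tV_\theta}=\mathbb E\exp\Big(-(c-1)\langle P_\theta h,S_\theta h\rangle-\tfrac{c^2-1}2|S_\theta h|^2\Big).$$
The terms $\langle P_\theta h,S_\theta h\rangle$ and $|S_\theta h|^2$ are nonnegative and sum to $W_\theta$. Also $t\le c-1\le(c^2-1)/2$. Therefore
$$\mathbb Ee^{-(e^{2t}-1)W_\theta/2}\le\mathbb Ee^{-tV_\theta}\le\mathbb Ee^{-tW_\theta}.$$
Setting $t=s/N$ gives $\mathbb Ee^{-sV_\theta/N}\to\mathbb Ee^{-sZ}$ for every $s>0$. Hence $V_\theta/N\to Z$ in law on $[0,\infty]$, and Theorem 5.1(a) applies. ∎

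### A.4 Every Sample Is a Support Vector

**Lemma A.3.** *Let $N\to\infty$ along bands of real irreps with $\sum_{\rho\in B}d_\rho^{-q}=O(1)$ for some fixed $q>0$. Suppose $\theta_N>2$ with high probability. Then, with high probability, $\beta^\circ$ is the unique solution of (1).*

*Proof.* Write $\alpha=e+\delta$ with $\delta\perp e$. The dual optimal value is $\lambda=\theta_N\sqrt{1+|\delta|^2}$. We bound it by constructing a competitor.

Put $d_0=N^{1/(2q+4)}$. The irreps with $d_\rho\le d_0$ span a space of dimension $D_0=O(d_0^{q+2})=O(\sqrt N)$. Let $\delta_0\perp e$ be the shortest vector such that $X^\top(e+\delta_0)$ vanishes on these irreps. The mean of an inverse Wishart matrix gives
$$\mathbb E|\delta_0|^2=\frac{D_0}{N-D_0-2}=O(N^{-1/2}).$$
The remaining blocks of $X$ are independent of $\delta_0$. On them, $X^\top(e+\delta_0)$ is white noise multiplied by $\sqrt{1+|\delta_0|^2}$. By (R3), this white noise has norm at most $2+d_0^{-1/3}$, except with probability at most
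$$\sum_{d_\rho>d_0}Ce^{-\sqrt{d_\rho}/C}\le C\sup_{d>d_0}d^qe^{-\sqrt d/C}\longrightarrow0.$$
So for some fixed $\varepsilon>0$, with high probability $\lambda\le2+N^{-\varepsilon}$. Since $\theta_N>2$, this forces $|\delta|^2=O(N^{-\varepsilon})$.

The law of $\delta$ is invariant under rotations of $e^\perp$. With high probability, therefore,
$$\max_i|\delta_i|\le C|\delta|\sqrt{(\log N)/N}<N^{-1/2},$$
and all $\alpha_i$ are positive. Any $\beta$ feasible for (1) then satisfies
$$\lambda\|\beta\|_1\ge\langle\alpha,X\beta\rangle\ge\langle\alpha,\mathbf 1\rangle=\lambda\|\beta^\circ\|_1.$$
Equality forces $X\beta=\mathbf 1$, and hence $\beta=\beta^\circ$. ∎

### A.5 Proof of Theorem 5.3

Fix an integer $q\ge1$. For large $d$ and $\xi_i\ge-1$, we have $(2+\xi_i)^q\le C_q(s_i/2)^{2\lfloor d^{2/3}\rfloor}$. This follows from the binomial theorem when $\xi_i\ge0$, and the power on the right is bounded below when $-1\le\xi_i\le0$. So (R2) gives
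$$\sup_d\ \mathbb E\Big(\sum_{i:\,\xi_i\ge-1}(2+\xi_i)^q\Big)^2<\infty.\tag{12}$$
For $u\ge0$, define
$$Z_d(u)=\sum_i\frac{s_i}2(\xi_i-u)_+,\qquad R_d(u)=\#\{i:\xi_i>u\}.$$
By (12), both have $L^2$ norm at most $C_q(1+u)^{-q}$ for every $q$, uniformly in $d$. Suppose $d\to\infty$ and $u_d\to u$. Then (R1) and uniform integrability give
$$\mathbb EZ_d(u_d)\to\mathbb E\sum_i(a_i-u)_+,\qquad\mathbb ER_d(u_d)\to\mathbb E\,\#\{i:a_i>u\}.$$
The same bounds show that $\mu_\gamma$ is finite.

*The threshold.* For fixed $\tau>0$, put
$$\theta(\tau)=2+(2\tau d_*)^{-2/3},\qquad u_\rho=\big(d_\rho/(\tau d_*)\big)^{2/3}.$$
In block $\rho$, a singular value exceeds $\theta(\tau)$ exactly when $\xi_i>u_\rho$. Thus
$$W_{\theta(\tau)}=\sum_{\rho\in B}(2d_\rho)^{1/3}Z_{d_\rho}(u_\rho),$$
with independent summands.

The measures $(\tau d_*)^{-\gamma}\sum_{\rho\in B}\delta_{d_\rho/(\tau d_*)}$ converge vaguely to $A\gamma x^{\gamma-1}dx$, and they give $[0,x]$ mass at most $Cx^\gamma$. The $L^2$ bounds control the contributions of small and large $x$. Hence
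$$\mathbb EW_{\theta(\tau)}\sim2^{1/3}A\gamma\,(\tau d_*)^{\gamma+1/3}\int_0^\infty x^{\gamma-2/3}\,\mathbb E\sum_i(a_i-x^{2/3})_+\,dx.$$
By Fubini's theorem, the integral is $2\mu_\gamma/((3\gamma+1)(\gamma+1))$. So (3) gives $\mathbb EW_{\theta(\tau)}\sim\tau^{\gamma+1/3}N$. The variance is $O(d_*^{\gamma+2/3})=o(N^2)$. By Corollary 5.2, for each $\varepsilon\in(0,1)$,
$$\theta(1+\varepsilon)<\theta_N\le\theta(1-\varepsilon)\quad\text{with high probability.}\tag{13}$$
In particular $\theta_N>2$ with high probability. Lemma A.3 applies with $q=\gamma+1$, so it suffices to prove the three claims for $\beta^\circ$.

*Part 1.* Fix integers $k_\rho\ge0$ for the chosen irreps, and let $U=\{r:r_\rho\ge k_\rho\text{ for each of them}\}$. By independence and (R1), with $a_0=\infty$,
$$\Pr(n_{\theta(\tau)}\in U)\to\prod_\rho\Pr\big(a_{k_\rho}>(x_\rho/\tau)^{2/3}\big).$$
The limit is continuous in $\tau$. Apply Theorem 5.1(b) with the bounds (13), and let $\varepsilon\to0$.

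*Part 2.* The same summation shows that $\sum_\rho d_\rho R_{d_\rho}(u_\rho)$ has mean asymptotic to
$$A\gamma(\tau d_*)^{\gamma+1}\int_0^\infty x^\gamma\,\mathbb E\#\{i:a_i>x^{2/3}\}\,dx=\frac{A\gamma\mu_\gamma}{\gamma+1}(\tau d_*)^{\gamma+1}.$$
Its variance is $O(d_*^{\gamma+2})$, so it concentrates. Apply Theorem 5.1(b) and (13) to the sets $U=\{r:\sum_\rho d_\rho r_\rho>t\}$, and let $\varepsilon\to0$.

*Part 3.* Let $U$ be the set of rank vectors that are nonzero at some irrep with $d_\rho>C_0d_*\log N$. By (R3),
$$\Pr(n_{\theta(2)}\in U)\le\sum_{d_\rho>C_0d_*\log N}Ce^{-d_\rho/(Cd_*)}=O\big(d_*^\gamma N^{-C_0/(2C)}\big).$$
This tends to zero for large $C_0$. Apply Theorem 5.1(b) with $\theta_-=\theta(2)$. ∎

### A.6 Proof of Theorem 5.4

Fix $j\ge k$. For large $m$, each level $i\le j+1$ contains $2p(i)$ irreps. Their dimensions are of order $m^i$, by the hook length formula. We also use the bound
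$$\sum_{\operatorname{level}(\rho)>j}d_\rho^{-1}=O(m^{-j-1})\tag{14}$$
(Gamburd, 2006, Proposition 4.2). Put
$$t_j=m^{-(2j+1)/3},\qquad\pi_j=F_1(0)^{2(p(k+1)+\dots+p(j))}.$$

*Levels above $j$.* Let $h''$ be white noise on these levels. By (R3), the inequality $e^{-x}\le1/x$ and (14),
$$\Pr(\|h''\|_\infty>2+t_j)=O\big(t_j^{-3/2}m^{-j-1}\big)=O(m^{-1/2}).$$
Applying (R1) to one irrep of level $j+1$ gives the matching lower bound. Thus
$$2-t_j<\|h''\|_\infty\le2+t_j\quad\text{with high probability.}\tag{15}$$

*Levels at most $j$.* Let $B'$ be this band, with corresponding quantities $W'_\theta$ and $\theta_N'$. Take any deterministic $\theta$ with $|\theta-2|\le t_j$. Then $(2d_\rho)^{2/3}(\theta-2)\to0$ for every $\rho\in B'$.

By (12), the levels at most $k$ contribute $O(m^{k/3})=o(N)$ to $W_\theta'$ in expectation. By (R1), an irrep at a level in $\{k+1,\dots,j\}$ contributes zero with probability tending to $F_1(0)$. Otherwise its contribution is of order $d_\rho^{1/3}$ in probability, and $d_\rho^{1/3}/N\to\infty$.

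By independence, $W_\theta'/N$ converges in law to a variable equal to $0$ with probability $\pi_j$, and to $\infty$ otherwise. Corollary 5.2 gives
$$\Pr(\theta'_N>2\pm t_j)\to1-\pi_j.$$
Together with (15) and Theorem 5.1(c), this proves $\Pr(\deg\beta^\circ\le j)\to1-\pi_j$.

*The full band.* We have $W_2\ge W_2'$ for every $j$, and $\pi_j\to0$ as $j\to\infty$. Hence $W_2/N\to\infty$ in probability. The case $j=k$ above, with (15), gives $W_{2+t_k}/N\to0$ in probability. By Corollary 5.2,
$$2<\theta_N\le2+t_k\quad\text{with high probability.}$$
At levels $1,\dots,k$, the coordinates of both $n_2$ and $n_{2+t_k}$ converge to independent copies of $\#\{i:a_i>0\}$, by (R1). Theorem 5.1(b) gives the same limit for the ranks of $\beta^\circ$.

Finally, (14) shows that $\sum_\rho d_\rho^{-1}$ is bounded. Lemma A.3 with $q=1$ transfers both conclusions to the solution of (1). ∎
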